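# Existence and Uniqueness of Equilibrium Points in Concave Games by Elementary Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosen's existence and uniqueness theorem is proved without appeal to a topological fixed point theorem, a minimax theorem or an intersection theorem. The joint strategies form a compact convex set in Euclidean space, and each payoff is continuous and is concave in its player's strategy. When each payoff has a continuous gradient in that strategy and diagonal strict concavity holds for given positive weights, the unique normalized equilibrium point for those weights is obtained by minimizing one explicit integral. The proof consists of a small step toward a center of mass. Existence for the general concave game, with no differentiability, is derived separately from a Gaussian integral. The Kuhn–Tucker theorem is used only to restate the results in terms of multipliers, under Rosen's constraint qualification.

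## 1. Introduction.

Rosen [17] proved that a concave $n$-person game on a compact convex set $R$ of joint strategies has an equilibrium point. His central result concerns games in which the weighted gradients of the players form a continuous, strictly decreasing vector field $g$, a condition he called diagonal strict concavity. Such a game has exactly one normalized equilibrium point for the given weights, and exactly one equilibrium point if $R$ is a product set. These statements are Theorems 1–4 of [17], and all four are proved here with no added hypothesis. The later theorems of [17] are not treated.

That there is at most one such point follows by adding two inequalities, and this step is kept. The difficulty is to produce the point. Rosen uses Kakutani's theorem. The proofs of Nikaido and Isoda [14] and of Geanakoplos [3] use Brouwer's theorem. So does the usual treatment of the differentiable case by way of the Hartman–Stampacchia theorem [7] (see [5] for a recent account). These proofs are short because the difficulty lies in the theorem they quote.

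For a decreasing field, topology can be avoided by solving Minty's system of linear inequalities [12, 13], which has one inequality for each point of $R$. The simplest self-contained solution known to us is that of Granas and Lassonde [6], presented in [9]. It has three stages. A double summation shows that the half-spaces have the Knaster–Kuratowski–Mazurkiewicz covering property. An induction, with a minimization problem at each step, shows that any finite number of them meet. Compactness then gives a point common to all.

The main simplification of this paper is the proof of Theorem 2 in Section 3, which replaces these three stages by a single minimization. We minimize the integral of the squared violations of Minty's inequalities. If the minimum were positive, a step toward the center of mass of the violations would lower it, as one sees by expanding a square. No finite subsystems, induction, duality or sequence of approximate solutions are needed.

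The idea of decreasing a sum of squared excesses by moving toward their weighted mean is due to Brown and von Neumann [2], who used it in a differential equation for symmetric zero-sum games. Hofbauer and Sandholm [8] use it for smooth monotone population games. In those works the excesses are computed from the payoffs at the current point. Here the field is evaluated at the point of comparison, as in Minty's system. This makes each excess affine in the unknown, so that neither a differential equation nor a derivative of $g$ is required. A different variational principle for monotone fields, based on self-dual Lagrangians, is given by Ghoussoub [4].

Section 2 contains the formulation and the existence theorem for the general concave game. That theorem implies Brouwer's, so a self-contained proof must do the work of Brouwer's theorem. We average profitable deviations as in Nikaido and Isoda [14] and Browder [1], using smooth weights, and finish with one Gaussian integral. The identity obtained is an instance of Lax's change of variables formula for maps which need not be injective [10]. Its proof by continuation in a parameter adapts the method of Milnor [11] and Rogers [16]. If Brouwer's theorem is granted, this offers no saving over [14]. Compared with [14] and [16] taken together, it dispenses with the retraction onto a sphere, the approximation of continuous maps by smooth ones, and the passage from a ball to a general convex set. The proof of Theorem 2 does not use this argument.

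## 2. Formulation and Existence for Concave Games.

Player $i$ chooses $x_i\in E^{m_i}$, $i=1,\dots,n$. The joint strategy $x=(x_1,\dots,x_n)$ must lie in a nonempty compact convex set $R\subset E^m$, where $m=\sum m_i$. Let $S\supseteq R$ be the product of the projections of $R$ on the spaces $E^{m_i}$. Write $(y_i,x_{-i})$ for the vector obtained from $x$ by replacing $x_i$ with $y_i$.

The game is *concave* if each payoff $\varphi_i$ is continuous on $S$ and concave in $x_i$. A point $x\in R$ is an *equilibrium point* if

$$\varphi_i(y_i,x_{-i})\le\varphi_i(x)\quad\text{whenever }(y_i,x_{-i})\in R,\qquad i=1,\dots,n. \tag{2.1}$$

Fix positive weights $r=(r_1,\dots,r_n)$ and, following [14, 17], put

$$\rho(x,y)=\sum_{i=1}^n r_i\,\varphi_i(y_i,x_{-i}),\qquad x,y\in R. \tag{2.2}$$

This function is continuous, and it is concave in $y$. We call $x\in R$ an *$r$-equilibrium* if

$$\rho(x,y)\le\rho(x,x)\quad\text{for all }y\in R. \tag{2.3}$$

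Taking $y=(y_i,x_{-i})$ shows that every $r$-equilibrium is an equilibrium point. If $R=S$ the converse also holds, because (2.3) is then a weighted sum of the inequalities (2.1). Theorem 4 will identify the $r$-equilibria with Rosen's normalized equilibrium points.

**Theorem 1**

*Every concave game has an $r$-equilibrium for each $r>0$. In particular, it has an equilibrium point.*

Proof:

Translate so that $0\in R$, and suppose that (2.3) fails at every point of $R$. By continuity and compactness, there are open balls $B_1,\dots,B_N$ covering $R$ and points $y^1,\dots,y^N\in R$ such that $\rho(x,y^j)>\rho(x,x)$ for $x\in B_j\cap R$. Take a smooth partition of unity, that is, smooth functions $p_j\ge0$ on $E^m$, supported in $B_j$, whose sum is at most $1$ everywhere and equals $1$ on $R$. Put

$$f(x)=\sum_{j=1}^N p_j(x)\,y^j,\qquad x\in E^m.$$

Then $f$ is smooth, has compact support, and takes its values in $R$. Thus $f(x)\ne x$ for $x\notin R$. The same holds for $x\in R$, since concavity gives

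$$\rho(x,f(x))\ge\sum_j p_j(x)\,\rho(x,y^j)>\rho(x,x).$$

Because $f$ has compact support, there is therefore a $\delta>0$ with $\|x-f(x)\|\ge\delta$ on all of $E^m$.

For $\lambda\ge1$ and real $t$, consider

$$J(t)=\int_{E^m}e^{-\lambda\|x-tf(x)\|^2}\det\bigl(I-t\,Df(x)\bigr)\,dx. \tag{2.4}$$

If $|t|\sup\|Df\|<1$, the map $x\mapsto x-tf(x)$ is a bijection of $E^m$ by the contraction principle, and its Jacobian determinant is positive. A change of variables then gives $J(t)=(\pi/\lambda)^{m/2}$.

Outside the support of $f$, the integrand does not depend on $t$. On that compact set it is the exponential of a polynomial in $t$ times a polynomial in $t$, with coefficients continuous in $x$. For each $t$ its power series in $t$ converges there uniformly in $x$. Hence $J$ is given by an everywhere convergent power series. Being constant near $0$, it is constant.

Setting $t=1$ gives

$$(\pi/\lambda)^{m/2}=J(1)\le e^{-(\lambda-1)\delta^2}\int_{E^m}e^{-\|x-f(x)\|^2}\,\bigl|\det(I-Df(x))\bigr|\,dx. \tag{2.5}$$

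The last integral is finite and independent of $\lambda$. The right side thus decays exponentially in $\lambda$, while the left side decays only as a power. This is a contradiction. ∎

It is well known that Theorem 1 contains Brouwer's theorem. For a continuous map $F$ of a compact convex set $K$ into itself, take $R=K\times K$, $\varphi_1=-\|x_1-F(x_2)\|^2$ and $\varphi_2=-\|x_2-x_1\|^2$. An equilibrium point satisfies $x_2=x_1=F(x_2)$. The strictly concave case requires much less.

## 3. Existence and Uniqueness for Strictly Concave Games.

As in Section 3 of [17], we now assume that $\varphi_i$ is differentiable in $x_i$ at each point of $R$, and that its gradient $\nabla_i\varphi_i$ with respect to $x_i$ is continuous on $R$. We say for short that the game has *continuous gradients*. Put

$$g(x)=\bigl(r_1\nabla_1\varphi_1(x),\dots,r_n\nabla_n\varphi_n(x)\bigr). \tag{3.1}$$

The concave function $\rho(x,\cdot)$ has gradient $g(x)$ at the point $x$. Hence $x\in R$ is an $r$-equilibrium if and only if

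$$g(x)\cdot(y-x)\le0\quad\text{for all }y\in R. \tag{3.2}$$

**Definition**

The game is *diagonally strictly concave* for the weights $r$ if

$$g(y)\cdot(y-x)<g(x)\cdot(y-x)\quad\text{for all distinct }x,y\in R. \tag{3.3}$$

All integrals below are taken over $R$, with respect to Lebesgue measure in its affine hull (a unit mass if $R$ is a point). Since $R$ is convex, each nonempty relatively open subset of $R$ has positive measure. With $\alpha_+=\max(\alpha,0)$, define

$$a_x(y)=g(y)\cdot(y-x),\qquad V(x)=\int \bigl(a_x(y)_+\bigr)^2\,dy. \tag{3.4}$$

Minty's inequalities are $a_x(y)\le0$, $y\in R$. Note that $a_x(y)$ is affine in $x$ and that $V$ is continuous.

**Theorem 2**

*Let a concave game have continuous gradients and be diagonally strictly concave for the weights $r>0$. Then it has exactly one $r$-equilibrium, and this point is the unique minimizer of $V$ on $R$.*

Proof:

Let $x$ be any minimizer of $V$ on the compact set $R$, and put $w=(a_x)_+$. Suppose that $V(x)=\int w^2>0$. The center of mass

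$$z=\frac{\int y\,w(y)\,dy}{\int w(y)\,dy}$$

lies in $R$, since $R$ is closed and convex. By (3.3) we have $a_z(y)\le g(z)\cdot(y-z)$, so

$$\int w\,a_z\;\le\; g(z)\cdot\int w(y)\,(y-z)\,dy=0. \tag{3.5}$$

For $0<t<1$ let $x^t=(1-t)x+tz\in R$. Then

$$a_{x^t}=(1-t)a_x+ta_z\le(1-t)w+ta_z.$$

Since $\alpha\le\beta$ implies $(\alpha_+)^2\le\beta^2$, we obtain

$$V(x^t)\le\int\bigl((1-t)w+ta_z\bigr)^2\le(1-t)^2\,V(x)+t^2\int a_z^2, \tag{3.6}$$

where the cross term has been dropped by (3.5). The right side is $V(x)-2tV(x)+O(t^2)$, which is less than $V(x)$ for small $t$. This contradicts the choice of $x$.

Therefore $V(x)=0$, and the continuous function $w$ vanishes on $R$. That is,

$$g(y)\cdot(y-x)\le0\quad\text{for all }y\in R. \tag{3.7}$$

Following Minty [13], replace $y$ by $x+t(y-x)$, divide by $t$, and let $t\downarrow0$. This gives (3.2), so $x$ is an $r$-equilibrium.

Finally, if $y\in R$ and $y\neq x$, then (3.3) and (3.2) give

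$$g(y)\cdot(x-y)>g(x)\cdot(x-y)\ge0,$$

so $y$ is not an $r$-equilibrium. Since every minimizer of $V$ is an $r$-equilibrium, the minimizer is unique as well. ∎

It remains to put the result in the two forms stated by Rosen. The first concerns orthogonal constraint sets and contains Theorem 2 of [17]. It requires no description of $R$ by inequalities.

**Theorem 3**

*Let a concave game with $R=S$ have continuous gradients and be diagonally strictly concave for some $r>0$. Then it has exactly one equilibrium point.*

Proof:

When $R=S$, conditions (2.1) and (2.3) are equivalent, so Theorem 2 applies. ∎

For coupled constraint sets, Rosen assumes that

$$R=\{x\mid h_j(x)\ge0,\ j=1,\dots,k\}, \tag{3.8}$$

where the $h_j$ are concave on $E^m$ and continuously differentiable at the points of $R$. His constraint qualification is that some point of $R$ makes every nonaffine $h_j$ positive. A *normalized equilibrium point* for $r$ is an equilibrium point at which the Kuhn–Tucker multipliers of the players can be taken to be $u/r_1,\dots,u/r_n$ for a single $u\in E^k$. Written together, the players' Kuhn–Tucker conditions are then

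$$x\in R,\qquad u\ge0,\qquad \sum_j u_jh_j(x)=0,\qquad g(x)+\sum_j u_j\nabla h_j(x)=0. \tag{3.9}$$

Since this definition refers to multipliers, we use the Kuhn–Tucker theorem, though only for a linear objective [15, Theorems 28.2 and 28.3]. Under the assumptions just made, it states that $x\in R$ maximizes $c\cdot y$ over $y\in R$ if and only if there is a $u\ge0$ with $\sum_j u_jh_j(x)=0$ and $c+\sum_j u_j\nabla h_j(x)=0$.

**Theorem 4**

*Let a concave game have continuous gradients, and let $R$ be given by (3.8) with the assumptions stated there, including the constraint qualification. Then a normalized equilibrium point exists for every $r>0$. There is exactly one for each $r>0$ for which the game is diagonally strictly concave.*

Proof:

Condition (3.2) says that $x$ maximizes $c\cdot y$ over $R$ for $c=g(x)$. It therefore holds if and only if (3.9) holds for some $u$. Since every $r$-equilibrium is an equilibrium point, the normalized equilibrium points for $r$ are exactly the $r$-equilibria. The first assertion now follows from Theorem 1, and the second from Theorem 2 alone. ∎

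This contains Theorems 3 and 4 of [17].

We close with a remark on the determination of the point. The integrand in (3.4) is convex in $x$, so $V$ is convex. Under the hypotheses of Theorem 2, the $r$-equilibrium is thus the solution of an ordinary convex programming problem on $R$, although $g$ need not be the gradient of any function. No claim is made about the cost of evaluating $V$.
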